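\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\epsilon}

\title{Teaching a surface by doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how much data a teacher needs to convey the topology of a closed
orientable surface of genus $g$. For $g\geq 2$, Wang, Givchi and Shafto gave a
bound of $3g-3$ sequences of at most four data points each, using a
decomposition into pairs of pants. We give a short proof that uses no pants and
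needs only $2g-2$ sequences: the teacher demonstrates two tori joined by $g-1$
tubes. Doubling also gives a direct proof of their bound of $49g+2$ isolated
points for $g\geq1$, and lowers it to $40g+8$.
\end{abstract}

\section{Introduction}

A learner can recover the shape of a manifold from few data if a teacher
chooses those data and arranges them in sequences. Wang, Givchi and Shafto
\cite{WGS} quantified this for a closed orientable surface $\M_g\subset\R^3$ of
genus $g$. Their main result \cite[Proposition~3.7]{WGS} states that for
$g\geq2$, the surface can be taught by $3g-3$ sequences of at most four data
points each. For comparison, they give a bound of $49g+2$ on the number of
isolated points needed to teach its homotopy type \cite[Proposition~3.3]{WGS}.
We know of no other proofs of these statements.

Our aim is to prove both by constructions that can be checked directly. The
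arguments in \cite{WGS} cut the surface into pieces, teach each piece, and glue
the pieces back. We instead join one surface to its mirror image. For the main
result, this removes both the pants decomposition and the problem of teaching a
pair of pants. Each demonstration is a single tube, and the only thing to check
is that different tubes share no crosswise curve.

Sec.~\ref{sec:prelim} fixes the terminology. Sec.~\ref{sec:points} treats
isolated points. Sec.~\ref{sec:seq}, which can be read independently, proves the
main result as Proposition~\ref{prop:main}. Sec.~\ref{sec:conclusion} concludes,
and Appendix~\ref{sec:two} explains why the way points are counted matters in
genus two.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\M_g\subset\R^3$ is a closed connected orientable surface of genus
$g$, that is, a sphere with $g$ handles. A graph is \textit{simple} if it has no
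loops and no parallel edges.

We use the definitions of \cite{WGS}. Given a class $\A$ of learning algorithms,
data $\D$ taken from a manifold $\M$ form a \textbf{teaching set} if some
algorithm in $\A$ recovers the homotopy type of $\M$ from them. The
\textbf{minimal teaching number} of $\M$ is the least size of a teaching set.
For the minimal teaching number of the \textit{homotopy type} of $\M$, the
teacher may first replace $\M$ by any homotopy equivalent manifold.

Sec.~\ref{sec:points} uses one quoted result. The \textit{nerve} of a finite
family of sets is the simplicial complex whose simplices are the subfamilies
with a common point. The \textbf{nerve theorem} says that a finite union of
convex sets in $\R^n$, all open or all closed, is homotopy equivalent to their
nerve \cite{BKRR}.

\section{Structured data and surface teaching}

\subsection{Surface teaching from sample points}\label{sec:points}

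Niyogi, Smale and Weinberger \cite{NSW} reconstruct a manifold from a sample
$\D$ as the union $U_\e(\D)$ of the balls of radius $\e$ about its points. These
learners, one for each $\e>0$, form the \textbf{class $\A(\e)$}. In \cite{WGS}, a
torus is taught by locating and filling the gaps between balls, and higher genus
is reached by gluing. We avoid both steps by making the nerve of the balls a
triangulated surface.

\begin{example}
In the tiling of the plane by unit equilateral triangles, a vertex is surrounded
by hexagonal rings of $6$, $12$ and $18$ vertices. Keep the inner and outer
rings, and replace the middle ring by two copies at heights $\pm4/5$. These $48$
points are the vertices of a triangulated torus. The next proof shows that they
teach it.
\end{example}

\begin{proposition}\label{prop:points}
For $g\geq1$, the minimal teaching number of the homotopy type of $\M_g$ with
respect to $\A(\e)$ is at most $40g+8$, which is less than $49g+2$.
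\end{proposition}

\noindent\textit{Proof.}
Choose vertices $c_1,\dots,c_g$ along a line of the tiling, four units apart.
Let $H$ be the convex hull of the lattice hexagons of side $3$ centered at them.
Delete the open hexagons of side $1$ with the same centers, leaving a
triangulated disk $P$ with $g$ holes. It has two properties.
\begin{enumerate}
\item[(i)] A simplex of the tiling with all vertices in $P$ lies in $P$. Indeed,
$H$ is convex, and every deleted simplex has some $c_i$ as a vertex.
\item[(ii)] A simplex of $P$ with all vertices on $\partial P$ lies in
$\partial P$. Indeed, nonconsecutive vertices of a boundary component are never
adjacent, and different components are at least two edges apart.
\end{enumerate}

Let $h$ be $0$ at the boundary vertices of $P$, equal to $4/5$ at the other
vertices, and linear on each triangle. By (ii), $h$ vanishes exactly on
$\partial P$. So the graphs of $h$ and $-h$ form the double of $P$, a
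triangulated closed orientable surface $K$ of genus $g$. Let $\D$ be its vertex
set, and take $\e=3/4$.

Each triangle of $K$ belongs to the nerve of the balls. For a triangle in the
graph of $\pm h$, the point at height $\pm2/5$ over the center of its projection
has squared distance $\frac13+\frac4{25}<\frac9{16}$ from all three vertices.

Conversely, suppose that some of the balls share a point, so that their centers
are pairwise at most $3/2$ apart. As $3/2<8/5$, the centers all lie in the graph
of $h$ or all lie in the graph of $-h$. As $3/2<\sqrt3$, their projections are
pairwise adjacent, and so span a simplex of the tiling. By (i), the centers span
a simplex of $K$. Thus the nerve is $K$, and $U_\e(\D)\simeq\M_g$.

The seven rows of $H$ have $4g+3-|k|$ vertices for $-3\leq k\leq3$, or $28g+9$ in
all. So $P$ has $27g+9$ vertices, of which $(8g+10)+6g$ lie on its boundary.
Hence
\[
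|\D|=2(27g+9)-(14g+10)=40g+8 .
\]
Finally, $\D$ lies on a smooth surface of genus $g$, since a diffeomorphism of
$\R^3$ can carry any $|\D|$ points of such a surface onto $\D$. $\Box$

\begin{remark}
The hypothesis $g\geq1$ is implicit in \cite{WGS}, where the induction starts at
the torus. It is necessary, since two balls cannot teach a sphere.
\end{remark}

\subsection{Surface teaching from demonstrations}\label{sec:seq}

A \textit{demonstration} is a sequence of equally long sequences of data points,
which we picture as the rows of an array. A learner in the \textbf{class
$\A(\mathbf l)$} of \cite{WGS} joins horizontally or vertically adjacent entries
by a curve, unless they are equal, and glues a disk into each square of the
array. The teacher may give several demonstrations. Both parties follow the
agreement $(*)$ that curves meet only at their ends, and that a pair of points
is joined by the same curve every time it occurs.

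The learned space $U_\D$ is therefore a cell complex with a simple graph as its
$1$-skeleton. To teach a given $\M_g$, it suffices to write arrays of symbols
whose complex is homeomorphic to $\M_g$. The homeomorphism then places the
points, curves and disks on $\M_g$ itself.

The size of a teaching set is its number of different rows. A point that recurs
in a row is one data point, just as \cite{WGS} describes $[a,b,c,a]$ as a
sequence of three points. We call the number of entries the \textit{length} of
the row, and return to it after the main proof.

\begin{example}\label{eg:three}
On the torus $T=\R^2/\Z^2$, draw the square with corners
$a=(\frac14,0)$, $b=(0,\frac14)$, $c=(-\frac14,0)$, $d=(0,-\frac14)$. Join $a$ to
$c$ and $b$ to $d$ outside the square, along the two coordinate circles. This
simple graph cuts $T$ into two disks, the square and an octagon. Write the
boundary of each above a primed copy shifted by one step:
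\[
\begin{bmatrix} a&b&c&d&a\\ b'&c'&d'&a'&b'\end{bmatrix},
\qquad
\begin{bmatrix} a&c&b&d&c&a&d&b&a\\ c'&b'&d'&c'&a'&d'&b'&a'&c'\end{bmatrix}.
\]
Because of the shift, the only repeated columns are those that close each array
into a tube. The learner obtains two tori joined by two tubes, a surface of
genus three.
\end{example}

The same construction works in every genus.

\begin{proposition}\label{prop:main}
For $g\geq2$, every $\M_g\subset\R^3$ can be taught with respect to
$\A(\mathbf l)$ by $2g-2$ sequences of four data points each. In particular,
$3g-3$ such sequences suffice.
\end{proposition}

\noindent\textit{Proof.}
Start with the graph on $T$ in Example~\ref{eg:three}. If $g=2$, erase the edge
$ab$. Otherwise, divide the square by $g-3$ paths of length two from $a$ to $c$.
The resulting simple graph $G$ cuts $T$ into $g-1$ disks, each with four distinct
vertices. For each of these faces, list its boundary counterclockwise as
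$v_0,v_1,\dots,v_k=v_0$, and give the demonstration
\[
\begin{bmatrix}
v_0&v_1&\cdots&v_{k-1}&v_0\\
v_1'&v_2'&\cdots&v_k'&v_1'
\end{bmatrix}.
\]

The top rows draw $G$, and the bottom rows draw a disjoint copy $G'$. A column
joins $u$ to $v'$ when a face boundary runs from $u$ to $v$. The face boundaries
run along each edge exactly once in each direction, so the only equal columns
are the first and last of each array. Hence $U_\D$ consists of $G$, $G'$ and one
tube for each face, attached along the boundary of that face and along its copy.

Each half of a tube is attached exactly as the face with a hole in it would be.
So $U_\D$ is $T$ joined by $g-1$ tubes to a copy $T'$. It is orientable, since
the orientation of $T$ and the opposite orientation of $T'$ extend over every
tube. The first tube makes a surface of genus two, and each of the other $g-2$
adds a handle. $\Box$

\begin{remark}
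The complex $U_\D$ is a known object. Its $1$-skeleton is the composition
$G[\overline{K_2}]$, whose quadrilateral embeddings are due to White
\cite{White} and Craft \cite{Craft}. Lawrencenko \cite{Law} calls them
\textit{spinal quadrangulations}. Joining mirror-image embeddings by tubes is
also a standard device in that subject. What we add is the choice of $G$, for
which the quadrilaterals fall into $g-1$ strips with four points on each side,
and the reading of these strips as demonstrations.
\end{remark}

The proof in \cite{WGS} uses four points for a closed curve, so one may also ask
for rows of \textit{length} four. For $g\geq4$, this is achieved by attaching the
$g-1$ tubes to a single torus.

\begin{proposition}\label{prop:short}
For $g\geq4$, every $\M_g\subset\R^3$ can be taught with respect to
$\A(\mathbf l)$ by $3g-3$ sequences of length four.
\end{proposition}

\noindent\textit{Proof.}
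Let $n=g-1\geq3$. Label the point $(s,t)$ of the square grid by $x_{s+2t}$, with
indices modulo $2n$, and divide the plane by the translations that preserve
labels. The result is a torus made of $2n$ squares
$Q_j=x_jx_{j+1}x_{j+3}x_{j+2}$, listed counterclockwise. For $0\leq j<n$, write
$Q_j=abcd$ and $Q_{j+n}=a'b'c'd'$, take two new points $p,q$, and give the
demonstration
\[
\begin{bmatrix} b&c&d&a\\ a&p&q&a'\\ a'&d'&c'&b'\end{bmatrix}.
\]
Its rim reads $a,b,c,d,a,a',b',c',d',a',a$. Gluing the two copies of $aa'$ turns
the array into an oriented tube with boundary $\partial Q_j+\partial Q_{j+n}$.
Replacing these two squares by the tube adds a handle to the torus. Doing so for
all $j$ gives a closed orientable surface of genus $n+1=g$, made of the $n$
arrays alone.

This surface is $U_\D$ provided that its $1$-skeleton is simple, for then $(*)$
identifies nothing further. The edges from $x_i$ to other grid points change the
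index by $\pm1,\pm2,n$, which are nonzero and distinct modulo $2n$. The point $p$
is joined to $q$ and to the three distinct points $x_j,x_{j+3},x_{j+n+2}$. The
same holds for $q$, with $j+n$ in place of $j$. $\Box$

\begin{remark}\label{rem:pants}
The proof in \cite{WGS} takes for granted that three boundary sequences teach a
pair of pants. This is an additional rule, since the learner defined above turns
three disjoint loops $[\mathbf a,\mathbf b,\mathbf c]$ into a cylinder. If that
rule is allowed, the two genera omitted from Proposition~\ref{prop:short} are
immediate. Let $\mathbf a,\dots,\mathbf f$ be disjoint loops of the form
$[x,y,z,x]$, and list the usual pants:
\[
g=2:\ [\mathbf a,\mathbf b,\mathbf c],\,[\mathbf c,\mathbf b,\mathbf a];
\qquad
g=3:\ [\mathbf a,\mathbf b,\mathbf c],\,[\mathbf b,\mathbf c,\mathbf d],\,
[\mathbf d,\mathbf e,\mathbf f],\,[\mathbf e,\mathbf f,\mathbf a].
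\]
Without an additional rule, three sequences of length four cannot teach $\M_2$
(Appendix~\ref{sec:two}). For the learner as defined, the bound $3g-3$ can thus
hold for all $g\geq2$ only if a repeated point is counted once, as it is in
Proposition~\ref{prop:main}.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

Both teaching bounds of \cite{WGS} follow, with smaller constants, from viewing
a closed surface as a double. For isolated points, the double of a piece of the
triangular tiling is the nerve of the learner's balls. For demonstrations, the
double of a torus with $g-1$ holes is taught by writing each face boundary above
a shifted copy. This proves the main bound for every $g\geq2$ and every embedding,
using only the learner's stated rules. If repeated points are counted again, the
bound $3g-3$ still holds, and the additional pants rule of \cite{WGS} is used
only for $g=2,3$. It cannot be dropped for $g=2$. We do not know whether it can
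be dropped for $g=3$, and we do not claim that our constants are optimal.

\appendix

\section{Learning genus two from short sequences}\label{sec:two}

This section justifies the negative claim in Remark~\ref{rem:pants}. None of the
upper bounds depends on it. The Euler count below is the usual one for minimal
quadrangulations \cite{HR}. The use of cup products to bound the size of a
complex with the homotopy type of a surface follows \cite{KW,BM}.

\begin{proposition}
With respect to $\A(\mathbf l)$, three sequences of length at most four cannot
teach $\M_2$, however often they are reused.
\end{proposition}

\noindent\textit{Proof.}
Suppose that the sequences $\mathbf a,\mathbf b,\mathbf c$ give a complex
$X\simeq\M_2$. Take coefficients in $\Z/2$. As $X$ has dimension two, it has
exactly one nonzero $2$-cycle $z$.

If a map $\phi\colon Z\to X$ sends a class $w\in H_2(Z)$ to $z$, then
$\dim H^1(Z)\geq4$. Indeed, by Poincar\'e duality on $\M_2$, each nonzero
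$\alpha\in H^1(X)$ has a partner $\beta$ with
$1=\langle\alpha\smile\beta,z\rangle
=\langle\phi^*\alpha\smile\phi^*\beta,w\rangle$. So $\phi^*$ is injective on
$H^1(X)$.

Apply this first to the union $Y$ of the closed cells of $z$, with $V$ vertices,
$E$ edges and $F$ faces. By the uniqueness of $z$, the complex $Y$ is connected
and $\dim H_2(Y)=1$. Hence $V-E+F\leq-2$. The face boundaries traverse each edge
of $Y$ at least twice, so $E\leq2F$. Since the graph is simple,
\[
2V+4\leq E\leq V(V-1)/2 .
\]
This forces $V\geq7$, $E\geq18$ and $F\geq9$.

No proper nonempty subset of the faces of $z$ is a cycle. So none of these faces
has zero boundary, and no two have the same boundary. A sequence placed next to
itself gives only faces with zero boundary, and each of the three pairs of
different sequences gives at most three boundaries. Therefore $F=9$ and $E=18$,
and $z$ consists of the nine squares of
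$[\mathbf a,\mathbf b,\mathbf c,\mathbf a]$, none with a collapsed side.

These squares are the image of a cylinder whose ends are the triangles
$a_1b_1c_1$ and $a_4b_4c_4$. Since $\partial z=0$, the two triangles coincide. So
$z$ is the image of the fundamental class of a torus or a Klein bottle. Both have
$\dim H^1=2<4$, a contradiction. $\Box$

\end{document}
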